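\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\DA}{\mathrm{D}(\mathcal{A})}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Dz}{\mathcal{D}}
\newcommand{\cL}{\mathscr{L}}
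\newcommand{\cD}{\mathscr{D}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[2]{\vskip 2mm\noindent\textbf{Step #1:} \emph{#2}}

\begin{document}

\title[A sharp uniqueness threshold for viscosity solutions]{A Sharp Uniqueness Threshold for Sritharan's Viscosity Solutions in the Optimal Control of Periodic Convective Brinkman--Forchheimer Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convective Brinkman--Forchheimer equations, Hamilton--Jacobi--Bellman equations, viscosity solutions, nonuniqueness, comparison principle}
\subjclass[2020]{Primary 49L25, 76D55; Secondary 35R15, 76S05}

\begin{abstract}
We study the Hamilton--Jacobi--Bellman equation for enstrophy minimization in the controlled convective Brinkman--Forchheimer equations on the torus $\TT^d$,
$$\partial_s Z-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\mathfrak p=u,\qquad\nabla\cdot Z=0.$$
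Here $\mu,\alpha,\beta>0$, with $r>1$ if $d=2$, and with $r>3$, or $r=3$ and $2\beta\mu\geq1$, if $d=3$. The two-dimensional Navier--Stokes equations are also covered. Sritharan's notion of viscosity solution tests the equation only at points in the domain of the Stokes operator. Gautam and Mohan recently based a verification theorem on this notion and recorded its uniqueness problem as open. We show that uniqueness fails, even among functions that differ from the value function by a function that is globally Lipschitz in time and in $\mathrm H^{-1}$. We also find a class in which uniqueness holds, and show that its exponents are sharp. For $\gamma>0$ and $\theta>1$, consider the continuous functions that are Lipschitz in the state on bounded subsets of $\mathrm L^2$ and satisfy
$$|U(t,z+h)-U(t,z)|\leq C(\|z\|_{\mathrm H^2})\big(\|h\|_{\mathrm H^{-\gamma}}+\|h\|_{\mathrm L^2}^{\theta}\big),\qquad\|h\|_{\mathrm L^2}\leq1.$$
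If $\gamma=\theta=2$, the value function is the unique viscosity solution of the terminal value problem in this class. If either exponent exceeds $2$, the class contains no solution. In every remaining case it contains a continuum of solutions.
\end{abstract}

\maketitle

\section{Introduction}
Dynamic programming replaces an optimal control problem for a fluid by a Hamilton--Jacobi--Bellman (HJB) equation on a space of velocity fields. One solves this equation and reads off a feedback law from the gradient of the solution. For this to work, the solution must be the value function, so the method depends on a uniqueness theorem. This article determines when such a theorem holds for the notion of viscosity solution that Sritharan introduced for the Navier--Stokes equations (NSE).

Let $\TT^d=(\R/\mathbb Z)^d$, $d\in\{2,3\}$, and $0\leq t<T$. The velocity $Z$ and the pressure $\mathfrak p$ obey the convective Brinkman--Forchheimer (CBF) equations
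\begin{equation}\label{CBF}
\left\{
\begin{aligned}
\partial_sZ-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\mathfrak p&=u&&\text{in }(t,T)\times\TT^d,\\
\nabla\cdot Z&=0&&\text{in }(t,T)\times\TT^d,\\
Z(t)&=z&&\text{in }\TT^d.
\end{aligned}
\right.
\end{equation}
The terms with coefficients $\alpha$ and $\beta$ model the drag of a porous medium. The control $u$ is solenoidal and satisfies $\|u(s)\|_{\LL^2}\leq R$, where $R>0$ is fixed. The cost is
\begin{equation}\label{cost}
\Upsilon(t,z;u)=\frac12\int_t^T\big[\|\nabla Z(s)\|_{\LL^2}^2+\|u(s)\|_{\LL^2}^2\big]\dd s+\frac12\|Z(T)\|_{\LL^2}^2,
\end{equation}
and its infimum over $u$ is the value function $\Val(t,z)$. \emph{Throughout the article, the parameters belong to one of the cases in Table \ref{Table1}.} In these cases \eqref{CBF} is globally well posed.

\begin{table}[ht]
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Case}&Dimension&$r$&Coefficients\\
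\hline
\textbf{I}&$d=2$&$r\in(1,\infty)$&$\mu>0$, and either $\alpha,\beta>0$ or $\alpha=\beta=0$\\
\hline
\textbf{II}&$d=3$&$r\in(3,\infty)$&$\mu,\alpha,\beta>0$\\
\hline
\textbf{III}&$d=3$&$r=3$&$\mu,\alpha,\beta>0$ and $2\beta\mu\geq1$\\
\hline
\end{tabular}
\vskip 1mm
\caption{Standing assumptions.}\label{Table1}
\end{table}

We write $\HH$ and $\VV$ for the solenoidal fields in $\mathrm L^2$ and $\mathrm H^1$, $\A$ for the Stokes operator, $\|\cdot\|$ for the $\mathrm L^2$-norm and $\|\cdot\|_\gamma$ for the $\mathrm H^\gamma$-norm.

\subsection{Viscosity solutions for NSE and related models}
Viscosity solutions of equations with an unbounded linear term go back to Crandall and Lions \cite{CL}; see also Ishii \cite{Ish}. Sritharan \cite{Sri1,Sri2} began the dynamic programming theory of the 2D NSE. His test functions form a class $\cD$ of locally Lipschitz functions on $[0,T]\times\HH$ whose derivative is locally Lipschitz from $[0,T]\times\VV$ to $\R\times\VV$. The viscosity inequalities are required only at contact points that lie in $\DA$. The value function is a solution in this sense, and this is enough to derive the maximum principle.

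Uniqueness theorems were later obtained for other definitions. For the 2D NSE they are due to Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS1} and to Shimano \cite{Shi}. In \cite{GSS2}, which treats the stochastic problem, the test functions contain a multiple of $\|z\|_1^2$, and the definition requires the contact points to lie in $\DA$. Lipschitz and semiconcavity estimates for value functions of semilinear parabolic problems were studied by Cannarsa and Frankowska \cite{CF}.

\subsubsection{Viscosity solutions for CBF equations}
Gautam and Mohan \cite{GM2} proved existence and uniqueness results for the CBF system with test functions of the type used in \cite{GSS2}. In \cite{GM3} they returned to Sritharan's definition to obtain a maximum principle and a verification theorem, with $r\leq5$ when $d=3$. They state that $\Val$ is Lipschitz on bounded subsets of $\HH$, and that on bounded subsets of $\VV$ it is Lipschitz in time and in the norm $\|\cdot\|_{-1}$ \cite[Theorem 5.2]{GM3}. In \cite[Subsection 5.1]{GM3} they record uniqueness for the class $\cD$ as an open problem, which they trace to \cite{Sri1}. They explain why the usual proof fails: the extremal points produced by doubling the variables need not lie in $\DA$. This leaves undecided whether a second solution exists, and whether some further regularity of $\Val$ singles it out.

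\subsection{Difficulties, approach and main results}
For $\gamma>0$ and $\theta>1$, let $\cL_{\gamma,\theta}$ consist of the continuous functions on $[0,T]\times\HH$ that are Lipschitz in $z$ on bounded sets and satisfy, for every $M$,
\begin{equation}\label{class}
|U(t,z+h)-U(t,z)|\leq k_M\big(\|h\|_{-\gamma}+\|h\|^\theta\big)\quad\text{for }\ t\in[0,T],\ \|z\|_2\leq M,\ \|h\|\leq1.
\end{equation}
This is a Lipschitz estimate in a negative norm, with an error term, in which only one of the two points has to be regular. Our main result, Theorem \ref{main}, counts the viscosity solutions in Sritharan's sense with terminal value $\frac12\|z\|^2$. For the parameters in Table \ref{Table1}:
\begin{itemize}
\item If $\gamma=\theta=2$, then $\cL_{\gamma,\theta}$ contains \textbf{exactly one} solution, namely $\Val$.
\item If $\gamma,\theta\leq2$ and $(\gamma,\theta)\neq(2,2)$, it contains \textbf{a continuum} of solutions.
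\item If $\gamma>2$ or $\theta>2$, it contains \textbf{no} solution.
\end{itemize}
The last statement is elementary, and we describe the proofs of the other two.

A point of $\DA$ has Fourier coefficients of size $O(\lambda^{-2})$ at frequency $\lambda$. We construct a lacunary series $g$ whose $n$th term reacts to a displacement of the slightly larger size $\eta_n=n\lambda_n^{-2}$. At every point of $\DA$, and for large $n$, this displacement changes $g$ by $(-1)^nn\eta_n^2$. The corresponding second differences of a test function, or of a function in $\cL_{2,2}$, are only $O(\eta_n^2)$. We deduce that
\begin{equation}\label{family}
U_\omega(t,z)=\Val(t,z)+\omega\big((T-t)g(z)\big)
\end{equation}
is a solution for every differentiable Lipschitz function $\omega$ with $\omega(0)=0$.

For uniqueness we must produce contact points in $\DA$ using only smooth test functions. We truncate $\|z\|_1^2$ in frequency and maximize over a ball of $\DA$. The exponent $\gamma=2$ shows that the maximizer lies in the interior of this ball. Together with $\theta=2$, it then turns this constrained maximum into a local maximum in $\HH$, at the cost of a quadratic term. This is Lemma \ref{key}. After it, the doubling of variables proceeds as in \cite{GSS2,GM2}.

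Both arguments use the endpoint estimate $\Val\in\cL_{2,2}$. To prove it we bound the adjoint state in $\DA$. Our bound requires controls in $\mathrm L^2(t,T;\VV)$, so we also show that optimal controls have this regularity, with an estimate that depends only on $\|z\|$.

\subsection{Significance of the results}
\mbox{}

\vskip 2mm\noindent
\textbf{The uniqueness problem of \cite{GM3}.} The difference $U_\omega-\Val$ is globally Lipschitz in time and in $\|\cdot\|_{-\gamma}$ for every $\gamma<2$. Thus $U_\omega$ shares with $\Val$ the three Lipschitz properties in \cite[Theorem 5.2]{GM3}. The existence theorem \cite[Theorem 5.5]{GM3} therefore cannot be improved to uniqueness in the class described by those properties.

\vskip 2mm\noindent
\textbf{Uniqueness without changing the definition.} In $\cL_{2,2}$, Sritharan's original inequalities do characterize the value function. To our knowledge this is new even for the periodic 2D NSE. Compared with \cite{GSS2,GM2}, we assume more regularity of the solutions, but use no singular test functions and impose no condition on where contact may occur.

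\vskip 2mm\noindent
\textbf{Limits of verification.} The feedback formula of \cite[Theorem 7.3]{GM3} does not extend from $\Val$ to arbitrary viscosity solutions, even of class $\mathrm C^1$ (Remark \ref{feedback}). Requiring dense sets of contact points does not restore uniqueness either (Corollary \ref{dense}).

\subsection{Organization of the article}
Section \ref{S2} fixes the notation and proves the coercivity inequalities. Sections \ref{S3} and \ref{S4} contain the estimates for the state and the adjoint state. In Section \ref{S5} we show that $\Val$ is a viscosity solution in $\cL_{2,2}$, and in Section \ref{S6} we prove the comparison principle. The counterexamples and the main theorem are in Section \ref{S7}. An estimate needed only for $1<r<2$ is proved in Appendix \ref{App}.

\section{Functional framework}\label{S2}
The letter $C$ denotes constants depending on $d,r,\mu,\alpha,\beta,R,T$. Further dependence is shown by subscripts.

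\subsection{Function spaces and the Stokes operator}
Let $\LL^p=\mathrm L^p(\TT^d;\R^d)$, and let $\mathcal P$ be the orthogonal projection of $\LL^2$ onto $\HH$. It is bounded on every Sobolev space $\mathrm H^\gamma$. Fields need not have zero mean. We denote the inner product of $\LL^2$ by $(\cdot,\cdot)$, and the duality pairings that extend it by $\langle\cdot,\cdot\rangle$. Set
$$\A=-\Delta,\qquad\Lambda=(\A+\mathrm I)^{1/2},\qquad\|z\|_\gamma=\|\Lambda^\gamma z\|\quad(\gamma\in\R).$$
The solenoidal distributions with $\|z\|_\gamma<\infty$ form the space $\VV_\gamma$. Thus $\VV_0=\HH$, $\VV_1=\VV$, $\VV_2=\DA$ and $\VV_{-1}=\VV^*$. The embedding $\VV_\gamma\subset\VV_{\gamma'}$ is compact for $\gamma>\gamma'$.

For real $m>0$, let $P_m$ be the spectral projection of $\Lambda$ for the interval $[0,m]$, and let $Q_m=\mathrm I-P_m$. Then
\begin{equation}\label{bern}
\|P_mh\|_2\leq m^2\|h\|,\qquad\|Q_mh\|_{-2}\leq m^{-2}\|h\|.
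\end{equation}
Expansion in Fourier series gives two more facts. For $k\in\{1,2\}$, the solution of $y'+\mu\A y=f$ on $[t,T]$ satisfies
\begin{equation}\label{linear}
\|y\|_{\mathrm C([t,T];\VV_k)}+\|y\|_{\mathrm L^2(t,T;\VV_{k+1})}+\|y'\|_{\mathrm L^2(t,T;\VV_{k-1})}\leq C\big(\|y(t)\|_k+\|f\|_{\mathrm L^2(t,T;\VV_{k-1})}\big).
\end{equation}
Moreover,
\begin{equation}\label{smoothing}
\|e^{-\mu s\A}f\|_{\gamma+\nu}\leq Cs^{-\nu/2}\|f\|_\gamma\quad\text{for }\ 0<s\leq T,\ 0\leq\nu\leq2.
\end{equation}

\subsection{Nonlinear operators}
The form $b(x,y,w)=\int_{\TT^d}(x\cdot\nabla)y\cdot w$ is continuous on $\VV^3$ and antisymmetric in its last two arguments. We put $\mathfrak B(z)=\mathcal P[(z\cdot\nabla)z]$.

Let $\mathfrak c(\xi)=|\xi|^{r-1}\xi$ for $\xi\in\R^d$. The matrix $\mathfrak c'(\xi)$ is symmetric, with eigenvalues between $|\xi|^{r-1}$ and $r|\xi|^{r-1}$. The map $\mathfrak c'$ is locally Lipschitz if $r\geq2$, and is H\"older continuous with exponent $r-1$ if $r<2$. For $|\xi|\leq M$ and all $\zeta\in\R^d$, we have
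\begin{align}
|\mathfrak c(\xi+\zeta)-\mathfrak c(\xi)|&\leq C_M(|\zeta|+|\zeta|^r),\label{tay1}\\
|\mathfrak c(\xi+\zeta)-\mathfrak c(\xi)-\mathfrak c'(\xi)\zeta|&\leq C_M(|\zeta|^2+|\zeta|^r).\label{tay2}
\end{align}
Define
$$\K(z)=\mathfrak B(z)+\alpha z+\beta\mathcal P\mathfrak c(z),\qquad\N(z)=\mu\A z+\K(z).$$
Since $d\leq3$, the space $\mathrm H^2$ embeds in $\mathrm C^{0,1/2}\cap\mathrm W^{1,4}$, and multiplication is bounded from $\mathrm H^2\times\mathrm H^1$ to $\mathrm H^1$. Hence
\begin{equation}\label{Kest}
\|\K(x)\|_1\leq C_M,\qquad\|\K(x)-\K(y)\|\leq C_M\|x-y\|_1\qquad\text{if }\ \|x\|_2,\|y\|_2\leq M.
\end{equation}

The following inequalities are of a standard type; compare \cite{HR,GM1}.

\begin{lemma}\label{coercive}
There are constants $c_0,K>0$ with the following properties. If $x,y\in\VV\cap\LL^{r+1}$ and $w=x-y$, then
\begin{equation}\label{co1}
\langle\N(x)-\N(y),w\rangle\geq c_0\big(\|w\|_1^2+\beta\|w\|_{\LL^{r+1}}^{r+1}\big)-K(1+\|y\|_1^2)\|w\|^2.
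\end{equation}
If $y,w\in\DA$, then
\begin{align}
(\N'(y)w,w)&\geq c_0\Big(\|w\|_1^2+\beta\int_{\TT^d}|y|^{r-1}|w|^2\Big)-K(1+\|y\|_1^2)\|w\|^2,\label{co2}\\
(\N(y),\Lambda^2y)&\geq c_0\big(\|y\|_2^2+\beta\|y\|_{\LL^{3(r+1)}}^{r+1}\big)-K\|y\|_1^2.\label{co3}
\end{align}
\end{lemma}

\begin{proof}
The absorption terms in the three expressions are bounded below, respectively, by
\begin{equation}\label{absorb}
\frac\beta2\int_{\TT^d}(|x|^{r-1}+|y|^{r-1})|w|^2,\qquad\beta\int_{\TT^d}|y|^{r-1}|w|^2,\qquad\beta\int_{\TT^d}|y|^{r-1}(|y|^2+|\nabla y|^2).
\end{equation}
The first bound follows from the identity
$$2(\mathfrak c(x)-\mathfrak c(y))\cdot w=(|x|^{r-1}+|y|^{r-1})|w|^2+(|x|^{r-1}-|y|^{r-1})(|x|^2-|y|^2).$$
The other two follow from the lower bound on $\mathfrak c'$, after an integration by parts for the third. The first quantity in \eqref{absorb} controls $\beta\|w\|_{\LL^{r+1}}^{r+1}$. The third controls $\beta\|y\|_{\LL^{3(r+1)}}^{r+1}$, by the embedding $\mathrm H^1\subset\mathrm L^6$ applied to $|y|^{(r+1)/2}$.

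The convective term is $b(w,y,w)$ in \eqref{co1} and \eqref{co2}, and $b(y,y,\A y)$ in \eqref{co3}. On $\TT^2$ the latter vanishes \cite{Tem}, and Ladyzhenskaya's inequality gives
$$|b(w,y,w)|\leq C\|w\|\|w\|_1\|y\|_1\leq\tfrac34\mu\|\nabla w\|^2+C(1+\|y\|_1^2)\|w\|^2.$$
This settles Case I.

In Cases II and III we have $a^2/(3\mu)\leq\frac34\beta a^{r-1}+C$ for $a\geq0$. Therefore
$$aXY\leq\tfrac34\mu X^2+\tfrac34\beta a^{r-1}Y^2+CY^2\qquad(a,X,Y\geq0).$$
For \eqref{co3}, apply this pointwise with $(a,X,Y)=(|y|,|\A y|,|\nabla y|)$. For \eqref{co2}, write $b(w,y,w)=-b(w,w,y)$ and take $(a,X,Y)=(|y|,|\nabla w|,|w|)$. For \eqref{co1}, note that $b(w,w,y)=b(w,w,x)$, and average the bounds obtained with $a=|y|$ and $a=|x|$. In each case a quarter of the viscous term and of the quantity in \eqref{absorb} remains.
\end{proof}

By \eqref{co3} and Young's inequality, we can fix $K_1>0$ such that
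\begin{equation}\label{lyap}
2(\N(z),\Lambda^2z)-2R\|z\|_2+K_1(1+\|z\|_1^2)\geq0\quad\text{for all }z\in\DA.
\end{equation}

\section{Abstract formulation and estimates for the state}\label{S3}
Let $\cU_t$ be the set of measurable $u:[t,T]\to\HH$ with $\|u(s)\|\leq R$ for a.e. $s$. The projected form of \eqref{CBF} is
\begin{equation}\label{state}
Z'+\N(Z)=u\ \text{ in }(t,T),\qquad Z(t)=z.
\end{equation}
We use the following known result; see \cite{GM1}, \cite[Proposition 3.2]{GM3} and, for the NSE, \cite{Tem}.

\begin{proposition}
For $z\in\HH$ and $u\in\cU_t$, problem \eqref{state} has a unique weak solution $Z\in\mathrm C([t,T];\HH)$ with $\mathcal E_T(Z)<\infty$, where
$$\mathcal E_\tau(Z):=\sup_{s\in[t,\tau]}\|Z(s)\|^2+\int_t^\tau\big(\|Z\|_1^2+\beta\|Z\|_{\LL^{r+1}}^{r+1}\big)\dd s.$$
It satisfies
\begin{equation}\label{energy}
\mathcal E_T(Z)\leq C(1+\|z\|^2),
\end{equation}
and it is the weak limit in $\mathrm L^2(t,T;\VV)$ of the Galerkin approximations
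$$Z_m'+P_m\N(Z_m)=P_mu,\qquad Z_m(t)=P_mz.$$
\end{proposition}

These solutions belong to $\mathrm L^4(t,T;\LL^4)$. Mollification in space therefore justifies the identity $\frac{\mathrm d}{\mathrm ds}\|w\|^2=2\langle w',w\rangle$ for the differences $w$ considered below. If $z\in\VV$, testing the Galerkin equation with $\Lambda^2Z_m$ and using \eqref{lyap} gives, first for $Z_m$ and then for $Z$,
\begin{equation}\label{Vbound}
1+\|Z(s)\|_1^2\leq e^{K_1(s-t)}(1+\|z\|_1^2),\qquad s\in[t,T].
\end{equation}

\begin{proposition}\label{stability}
(i) Let $Z_i$, $i=1,2$, correspond to data with $\|z_i\|\leq M$ and to controls $u_i\in\cU_t$. Then
\begin{equation}\label{stab}
\mathcal E_T(Z_1-Z_2)\leq C_M\big(\|z_1-z_2\|^2+\|u_1-u_2\|_{\mathrm L^2(t,T;\VV^*)}^2\big).
\end{equation}
(ii) If $\|z\|_2\leq M$, $u\in\cU_t$ and $0<\eps\leq T-t$, then
\begin{equation}\label{short}
\mathcal E_{t+\eps}(Z-z)\leq C_M\eps^2,\qquad\|Z(t+\eps)-z\|_1^2\leq C_M\eps.
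\end{equation}
\end{proposition}

\begin{proof}
For $w=Z_1-Z_2$, inequality \eqref{co1} yields
$$\frac12\frac{\mathrm d}{\mathrm ds}\|w\|^2+c_0\big(\|w\|_1^2+\beta\|w\|_{\LL^{r+1}}^{r+1}\big)\leq K(1+\|Z_2\|_1^2)\|w\|^2+(u_1-u_2,w).$$
Young's inequality, Gr\"onwall's inequality and \eqref{energy} give (i).

The same differential inequality holds for $Z_1=Z$ and $Z_2\equiv z$, with $u_2=\N(z)$. Since $\|u-\N(z)\|\leq C_M$, it gives $\mathcal E_{t+\eps}(w)\leq C_M\eps\,\mathcal E_{t+\eps}(w)^{1/2}$. This is the first estimate in \eqref{short}. The second follows from the first, from \eqref{Vbound} and from
$$\|Z-z\|_1^2=\|Z\|_1^2-\|z\|_1^2-2(\Lambda^2z,Z-z).\qedhere$$
\end{proof}

The next proof adapts the time differentiation argument of Kalantarov and Zelik \cite{KZ}. We differentiate $\N(Z)$ instead of $Z'$, so that no time derivative of the control appears.

\begin{proposition}\label{H2}
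If $\|z\|_2\leq M$, $u\in\cU_t$ and $\|u\|_{\mathrm L^2(t,T;\VV)}\leq M$, then
$$\|Z\|_{\mathrm C([t,T];\VV_2)}+\|Z\|_{\mathrm L^2(t,T;\VV_3)}+\|Z'\|_{\mathrm L^2(t,T;\VV)}\leq C_M.$$
\end{proposition}

\begin{proof}
Put $Y=P_m\N(Z_m)$ and $v=P_mu$. By \eqref{Vbound}, $\|Z_m\|_1\leq C_M$. Since $(\N(Z_m),\Lambda^2Z_m)=(Y,\Lambda^2Z_m)$, inequality \eqref{co3} gives
\begin{equation}\label{elliptic}
\|Z_m\|_2^2+\beta\|Z_m\|_{\LL^{3(r+1)}}^{r+1}\leq C_M(1+\|Y\|^2).
\end{equation}
The map $P_m\N$ is $\mathrm C^1$ on $P_m\HH$, and $Z_m'=v-Y$. Consequently,
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm ds}\|Y\|^2+(\N'(Z_m)Y,Y)&=(\N'(Z_m)v,Y)\\
&\leq C_M\|v\|_1\|Y\|_1+r\beta\int_{\TT^d}|Z_m|^{r-1}|v||Y|.
\end{align*}
We apply \eqref{co2} and Young's inequality. We then use $|Z_m|^{r-1}\leq1+|Z_m|^{r+1}$, H\"older's inequality and \eqref{elliptic} to obtain
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\|Y\|^2&\leq C_M(\|Y\|^2+\|v\|_1^2)+C\beta\int_{\TT^d}|Z_m|^{r-1}|v|^2\\
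&\leq C_M(\|Y\|^2+\|v\|_1^2)+C\beta\|Z_m\|_{\LL^{3(r+1)}}^{r+1}\|v\|_{\LL^3}^2\\
&\leq C_M(1+\|u\|_1^2)(1+\|Y\|^2).
\end{align*}
As $\|Y(t)\|\leq C_M$, Gr\"onwall's inequality bounds $Y$ uniformly in $m$. By \eqref{elliptic}, $Z$ is bounded in $\mathrm L^\infty(t,T;\VV_2)$. Then $u-\K(Z)$ is bounded in $\mathrm L^2(t,T;\VV)$ by \eqref{Kest}, and \eqref{linear} with $k=2$ completes the proof.
\end{proof}

\section{The adjoint system and an expansion of the cost}\label{S4}
In this section $z$, $u$ and $M$ are as in Proposition \ref{H2}. The adjoint system is
\begin{equation}\label{adjoint}
-p'+\mu\A p+\K'(Z)^*p=\A Z\ \text{ in }(t,T),\qquad p(T)=Z(T),
\end{equation}
where
$$\K'(Z)^*p=\mathcal P\Big[-(Z\cdot\nabla)p+\sum_jp_j\nabla Z_j+\alpha p+\beta\mathfrak c'(Z)p\Big].$$

\begin{proposition}\label{adjreg}
System \eqref{adjoint} has a solution with $p'\in\mathrm L^2(t,T;\HH)$ and $\|p(s)\|_2\leq C_M$ for all $s\in[t,T]$.
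\end{proposition}

\begin{proof}
By Proposition \ref{H2}, the operators $\K'(Z(s))^*:\VV\to\HH$ are bounded by $C_M$. Estimate \eqref{linear} with $k=1$, reversed in time, and a contraction argument on intervals of length depending only on $M$ give a solution with
$$\|p\|_{\mathrm C([t,T];\VV)}+\|p\|_{\mathrm L^2(t,T;\VV_2)}+\|p'\|_{\mathrm L^2(t,T;\HH)}\leq C_M.$$
Write $-p'+\mu\A p=f_1+f_2$, where $f_2=-\beta\mathcal P[\mathfrak c'(Z)p]$. The term $f_1$ is bounded in $\mathrm L^2(t,T;\VV)$, by Proposition \ref{H2} and the product estimate $\mathrm H^2\times\mathrm H^1\to\mathrm H^1$.

Put $\nu=\frac14\min\{r-1,1\}$. Since $Z(s)$ is bounded in $\mathrm C^{0,1/2}$, the matrix $\mathfrak c'(Z(s))$ is bounded in $\mathrm C^{0,2\nu}$. It is therefore a bounded multiplier of $\mathrm H^\nu$, and $\|f_2(s)\|_\nu\leq C_M$. We apply \eqref{linear} with $k=2$ to the contribution of $f_1$ and $p(T)$, and \eqref{smoothing} to that of $f_2$. This gives
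$$\|p(s)\|_2\leq C_M+C_M\int_s^T(\tau-s)^{-1+\nu/2}\dd\tau\leq C_M.\qedhere$$
\end{proof}

\begin{proposition}\label{expansion}
For every $h\in\DA$ with $\|h\|\leq1$,
$$|\Upsilon(t,z+h;u)-\Upsilon(t,z;u)|\leq C_M\big(\|h\|_{-2}+\|h\|^2\big).$$
The constant does not depend on $\|h\|_2$.
\end{proposition}

\begin{proof}
Let $Z+w$ be the solution with datum $z+h$ and control $u$. By \eqref{stab},
\begin{equation}\label{wsmall}
\mathcal E_T(w)\leq C_M\|h\|^2.
\end{equation}
Both solutions have the regularity stated in Proposition \ref{H2}, which justifies the following computation. We have $w'+\mu\A w+\K'(Z)w=-\mathcal R$, where
$$\mathcal R=\mathfrak B(w)+\beta\mathcal P[\mathfrak c(Z+w)-\mathfrak c(Z)-\mathfrak c'(Z)w].$$
Together with \eqref{adjoint}, this gives $\frac{\mathrm d}{\mathrm ds}(p,w)=-(\A Z,w)-(\mathcal R,p)$. Integrating, and expanding the squares in \eqref{cost}, we find
$$\Upsilon(t,z+h;u)-\Upsilon(t,z;u)=(p(t),h)+\frac12\|w(T)\|^2+\frac12\int_t^T\|\nabla w\|^2\dd s-\int_t^T(\mathcal R,p)\dd s.$$
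Proposition \ref{adjreg} and \eqref{tay2} yield
$$|(p(t),h)|\leq C_M\|h\|_{-2},\qquad|(\mathcal R,p)|\leq C_M\big(\|w\|_1^2+\beta\|w\|_{\LL^r}^r\big).$$
If $r\geq2$, then $|w|^r\leq|w|^2+|w|^{r+1}$, and \eqref{wsmall} finishes the proof. If $1<r<2$, then $\|w\|_{\LL^r}\leq\|w\|$, and we use \eqref{wsmall} together with Lemma \ref{smallr}.
\end{proof}

\section{The value function and the Hamilton--Jacobi--Bellman equation}\label{S5}
The HJB equation for $\Val(t,z)=\inf_{u\in\cU_t}\Upsilon(t,z;u)$ is
\begin{equation}\label{HJB}
-U_t+\F(z,\Dz U)=0\ \text{ in }(0,T)\times\DA,\qquad U(T,z)=\tfrac12\|z\|^2\ \text{ on }\HH.
\end{equation}
Here $\Dz$ denotes the gradient in $z$ with respect to $(\cdot,\cdot)$, and
$$\F(z,q)=(\N(z),q)+\Gamma(q)-\tfrac12\|\nabla z\|^2,\qquad\Gamma(q)=\max_{\|v\|\leq R}\big\{-(v,q)-\tfrac12\|v\|^2\big\}.$$
The function $\Gamma$ is $R$-Lipschitz. The maximum is attained at $\sigma(q)=-q/\max\{1,\|q\|/R\}$. By \eqref{Kest} and the compactness of $\DA\subset\VV$,
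\begin{equation}\label{Fcont}
\F(z_n,q_n)\to\F(z,q)\quad\text{if }z_n\rightharpoonup z\text{ in }\DA\text{ and }q_n\to q\text{ in }\HH.
\end{equation}

We recall Sritharan's notion in the form given in \cite[Definitions 5.3 and 5.4]{GM3}.

\begin{definition}\label{visc}
The class $\cD$ consists of the locally Lipschitz functions $\phi:[0,T]\times\HH\to\R$ whose Fr\'echet derivative $(\phi_t,\Dz\phi)$ is a locally Lipschitz map from $[0,T]\times\VV$ to $\R\times\VV$.

A continuous function $U:[0,T]\times\HH\to\R$ is a \emph{viscosity subsolution} if
$$-\phi_t(t,z)+\F(z,\Dz\phi(t,z))\leq0$$
whenever $\phi\in\cD$ and $U-\phi$ has a local maximum at a point $(t,z)\in(0,T)\times\DA$. It is a \emph{viscosity supersolution} if the opposite inequality holds at local minima in $(0,T)\times\DA$. A \emph{viscosity solution of} \eqref{HJB} has both properties and satisfies the terminal condition. We call the extremal points in this definition \emph{contact points} of $U$.
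\end{definition}

\begin{remark}
Derivatives and local extrema refer to the topology of $\R\times\HH$. The results remain true if one uses $\R\times\VV$ instead, or reads ``locally Lipschitz'' as ``Lipschitz on bounded sets''. Indeed, when we show that a function is a solution, we use $\phi$ only on a neighbourhood of the contact point in $\R\times\VV$. When we prove uniqueness, we use only extrema that are local in $\R\times\HH$ and test functions from the class $\cS$ below, which are admissible under every reading.
\end{remark}

\begin{definition}
Let $\gamma>0$ and $\theta>1$. A continuous function $U:[0,T]\times\HH\to\R$ belongs to $\cL_{\gamma,\theta}$ if
\begin{enumerate}
\item[(i)] $U(t,\cdot)$ is Lipschitz on each bounded subset of $\HH$, uniformly in $t$;
\item[(ii)] for every $M>0$ there is a constant $k_M$ such that \eqref{class} holds.
\end{enumerate}
\end{definition}

These classes are vector spaces, and they decrease as $\gamma$ or $\theta$ increases. Since $\|h\|^2\leq\|h\|_2\|h\|_{-2}$, the members of $\cL_{2,2}$ are Lipschitz for $\|\cdot\|_{-2}$ on bounded subsets of $\DA$.

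Let $\cS$ be the vector space of functions of the form
$$f\big(t,\ell_1(z),\dots,\ell_k(z)\big),\qquad\ell_j(z)=(E_jz,z)+(y_j,z),$$
where $f\in\mathrm C^\infty(\R^{1+k})$, each $E_j$ is a bounded real function of $\Lambda$, and $y_j\in\DA$. Such a function is smooth on $\R\times\HH$, with derivatives bounded on bounded sets. Its gradient is $\sum_j\partial_{\ell_j}f\,(2E_jz+y_j)$. This map is Lipschitz on bounded sets from $\R\times\VV$ to $\VV$, and sends bounded subsets of $\R\times\DA$ to bounded subsets of $\DA$. With Taylor's formula, we conclude that
\begin{equation}\label{Sincl}
\cS\subset\cD\cap\cL_{2,2}.
\end{equation}

\subsection{Regularity of the value function}
Controls can be restricted and concatenated, and trajectories are unique. Hence the dynamic programming principle holds: for $0<\eps\leq T-t$,
\begin{equation}\label{DPP}
\Val(t,z)=\inf_{u\in\cU_t}\Big\{\frac12\int_t^{t+\eps}\big[\|\nabla Z\|^2+\|u\|^2\big]\dd s+\Val(t+\eps,Z(t+\eps))\Big\}.
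\end{equation}
Write $\Upsilon=\Upsilon_0+\frac12\|u\|_{\mathrm L^2(t,T;\HH)}^2$. For $\|z_1\|,\|z_2\|\leq M$, estimates \eqref{energy} and \eqref{stab} give
\begin{equation}\label{costlip}
|\Upsilon_0(t,z_1;u_1)-\Upsilon_0(t,z_2;u_2)|\leq C_M\big(\|z_1-z_2\|+\|u_1-u_2\|_{\mathrm L^2(t,T;\VV^*)}\big).
\end{equation}

\begin{lemma}\label{optimal}
If $t<T$ and $\|z\|\leq M$, there is an optimal control $u$ for $(t,z)$, and it satisfies $\|u\|_{\mathrm L^2(t,T;\VV)}\leq C_M$.
\end{lemma}

\begin{proof}
Existence follows by the direct method. A subsequence of a minimizing sequence $u_j$ converges weakly to some $u\in\cU_t$. By \eqref{energy}, the equation and the Aubin--Lions lemma, we may assume that the states $Z_j$ converge weakly in $\mathrm L^2(t,T;\VV)$, strongly in $\mathrm L^2(t,T;\HH)$ and almost everywhere. This identifies the limits of the nonlinear terms. Thus the limit $Z$ is the solution with control $u$, and $Z_j(T)\rightharpoonup Z(T)$ in $\HH$. Weak lower semicontinuity of the norms in \eqref{cost} shows that $u$ is optimal.

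For $0<\eps\leq m^{-2}$, the control $u_\eps=(\mathrm I-\eps\Lambda^2P_m)u$ is admissible. By optimality and \eqref{costlip},
$$0\leq\Upsilon(t,z;u_\eps)-\Upsilon(t,z;u)\leq C_M\eps\|P_mu\|_{\mathrm L^2(t,T;\VV)}-\eps\|P_mu\|_{\mathrm L^2(t,T;\VV)}^2+C_m\eps^2.$$
Divide by $\eps$, let $\eps\to0$, and then let $m\to\infty$.
\end{proof}

\begin{theorem}\label{Vreg}
For the parameters in Table \ref{Table1}, the value function belongs to $\cL_{2,2}$.
\end{theorem}

\begin{proof}
By \eqref{costlip}, $\Val(t,\cdot)$ is Lipschitz on bounded subsets of $\HH$, uniformly in $t$. Combining this with \eqref{DPP} and \eqref{short}, we get $|\Val(t+\eps,z)-\Val(t,z)|\leq C_z\eps$ for $z\in\DA$. Since $\DA$ is dense in $\HH$, the function $\Val$ is jointly continuous.

Let $t<T$, $\|z\|_2\leq M$, and $h\in\DA$ with $\|h\|\leq1$. By Lemma \ref{optimal}, there is $M'\geq M$, depending only on $M$, such that both $\Val(t,z)$ and $\Val(t,z+h)$ are infima over the set
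$$\{u\in\cU_t:\|u\|_{\mathrm L^2(t,T;\VV)}\leq M'\}.$$
Proposition \ref{expansion} applies uniformly on this set. It gives \eqref{class} with $\gamma=\theta=2$. The estimate extends to $h\in\HH$ and to $t=T$ by continuity.
\end{proof}

\subsection{The viscosity property}
We prove the viscosity inequalities in a slightly stronger form, which will be needed in Section \ref{S7}.

\begin{theorem}\label{Vvisc}
Let $(t,z)\in(0,T)\times\DA$ and $(a,q)\in\R\times\HH$. Suppose that
\begin{equation}\label{jet}
\Val(t+\eps,z+h)-\Val(t,z)\leq a\eps+(q,h)+o(\eps+\|h\|)\quad\text{as }\eps\downarrow0,\ \|h\|_1\to0.
\end{equation}
Then $-a+\F(z,q)\leq0$. If the opposite inequality holds in \eqref{jet}, then $-a+\F(z,q)\geq0$. In particular, $\Val$ is a viscosity solution of \eqref{HJB}.
\end{theorem}

\begin{proof}
All error terms in this proof are uniform in $u\in\cU_t$. Put $w=Z-z$ and $h_\eps=w(t+\eps)$. By \eqref{short}, $\|h_\eps\|=O(\eps)$ and $\|h_\eps\|_1\to0$. The vector
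$$\rho_\eps:=h_\eps-\int_t^{t+\eps}(u-\N(z))\dd s=-\int_t^{t+\eps}(\N(Z)-\N(z))\dd s$$
thus satisfies $\|\rho_\eps\|=O(\eps)$. For a smooth solenoidal field $v$, integration by parts and \eqref{tay1} give
$$|\langle\N(Z)-\N(z),v\rangle|\leq C_{z,v}\big(\|w\|+\|w\|^2+\beta\|w\|_{\LL^{r+1}}^{r+1}\big).$$
Hence $(\rho_\eps,v)=O(\eps^2)$ by \eqref{short}, and $(\rho_\eps,q)=o(\eps)$ by density. Also, $\int_t^{t+\eps}\|\nabla Z\|^2\dd s=\eps\|\nabla z\|^2+o(\eps)$. It follows that
$$\inf_{u\in\cU_t}\Big\{\frac12\int_t^{t+\eps}\big[\|\nabla Z\|^2+\|u\|^2\big]\dd s+a\eps+(q,h_\eps)\Big\}=\eps\big(a-\F(z,q)\big)+o(\eps).$$
By \eqref{DPP}, the left side is at least $o(\eps)$ under \eqref{jet}, and at most $o(\eps)$ under the opposite inequality. This proves both assertions.

If $\phi\in\cD$, integrating its derivative along a segment gives
\begin{equation}\label{phijet}
\phi(t+\eps,z+h)-\phi(t,z)=\phi_t(t,z)\eps+(\Dz\phi(t,z),h)+o(\eps+\|h\|)
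\end{equation}
as $\eps\downarrow0$ and $\|h\|_1\to0$. So the two assertions apply at every contact point of $\Val$.
\end{proof}

\section{A comparison principle}\label{S6}
We set $\|z\|_1=\infty$ for $z\in\HH\setminus\VV$. Local maxima in this section always refer to the topology of $\HH$ in the state variable.

\begin{lemma}\label{inDA}
Let $F$ be $L$-Lipschitz on a neighbourhood of $\bar z\in\VV$ in $\HH$, and let $a>0$. If $F-a\|\cdot\|_1^2$ has a local maximum at $\bar z$, then $\|\bar z\|_2\leq L/(2a)$.
\end{lemma}

\begin{proof}
Comparing $\bar z$ with $\bar z-\eps\Lambda^2P_m\bar z$ and letting $\eps\downarrow0$ gives $2a\|P_m\bar z\|_2^2\leq L\|P_m\bar z\|_2$. Now let $m\to\infty$.
\end{proof}

The next lemma shows that, for functions in $\cL_{2,2}$, a test with the singular term $\|z\|_1^2$ is a limit of tests allowed by Definition \ref{visc}.

\begin{lemma}\label{key}
Let $U\in\cL_{2,2}$ and $\psi(t,z)=\phi(t,z)+a(t)\|z\|_1^2$, where $\phi\in\cS$ and $a\in\mathrm C^\infty(\R)$ is positive. Suppose that $U-\psi$ has a local maximum at $(\bar t,\bar z)\in(0,T)\times\VV$. Then $\bar z\in\DA$, and there are $\phi_n\in\cS$ and $(t_n,z_n)\in(0,T)\times\DA$ such that
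\begin{enumerate}
\item[(i)] $U-\phi_n$ has a local maximum at $(t_n,z_n)$;
\item[(ii)] $t_n\to\bar t$, and $z_n\rightharpoonup\bar z$ in $\DA$;
\item[(iii)] $\partial_t\phi_n(t_n,z_n)\to\psi_t(\bar t,\bar z)$, and $\Dz\phi_n(t_n,z_n)\to\Dz\psi(\bar t,\bar z)$ in $\HH$, where $\Dz\psi:=\Dz\phi+2a\Lambda^2z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{inDA} gives $\bar z\in\DA$. Thus $|t-\bar t|^2+\|z-\bar z\|^2$ belongs to $\cS$. After adding it to $\phi$, we may assume that $(\bar t,\bar z)$ is the only maximum point of $U-\psi$ on $I\times B$, where
$$I=[\bar t-\rho,\bar t+\rho]\subset(0,T),\qquad B=\{z:\|z-\bar z\|\leq\rho\},\qquad0<\rho\leq1.$$
By \eqref{Sincl}, $F:=U-\phi$ belongs to $\cL_{2,2}$. Let $L$ be its Lipschitz constant in $z$ on $I\times B$. Set $a_0=\min_Ia$ and $M=1+L/(2a_0)$, and let $k$ be the constant $k_M$ of $F$ in \eqref{class}.

\step{I}{A constrained maximum.}
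The set $S=\{z\in B:\|z\|_2\leq M\}$ is compact in $\VV$, and it contains $\bar z$ by Lemma \ref{inDA}. Put
$$\Lambda_n=\min\{\Lambda,n\},\qquad F_n(t,z)=F(t,z)-a(t)\|\Lambda_nz\|^2,$$
and let $(t_n,z_n)$ maximize $F_n$ on $I\times S$. On $S$ we have $0\leq\|z\|_1^2-\|\Lambda_nz\|^2\leq M^2n^{-2}$. Hence $F_n\to U-\psi$ uniformly on $I\times S$, and $(t_n,z_n)\to(\bar t,\bar z)$ in $\R\times\VV$. This proves (ii). From now on, $n$ is so large that $|t_n-\bar t|+\|z_n-\bar z\|<\rho/2$.

\step{II}{The constraint is inactive.}
Let $E$ be a bounded nonnegative function of $\Lambda$. Then $z_n-\eps Ez_n\in S$ for small $\eps>0$, and maximality gives
$$2\eps a(t_n)(\Lambda_n^2z_n,Ez_n)\leq F(t_n,z_n)-F(t_n,z_n-\eps Ez_n)+O(\eps^2).$$
We estimate the right side by the Lipschitz bound and by \eqref{class}. Letting $\eps\downarrow0$, we obtain
$$2a_0(\Lambda_n^2z_n,Ez_n)\leq\min\big\{L\|Ez_n\|,\ k\|Ez_n\|_{-2}\big\}.$$
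First take $E=\Lambda_n^2$. Then take $E=\Lambda^4P_m\Lambda_n^2$ and let $m\to\infty$. The results are
\begin{equation}\label{twobounds}
\|\Lambda_n^2z_n\|\leq\frac L{2a_0},\qquad\|\Lambda_n^2z_n\|_2\leq\frac k{2a_0}.
\end{equation}
Consequently, for large $n$,
\begin{equation}\label{interior}
\|z_n\|_2\leq\|P_nz_n\|_2+\|Q_nz_n\|_2\leq\|\Lambda_n^2z_n\|+n^{-2}\|\Lambda_n^2z_n\|_2\leq M-\tfrac12.
\end{equation}

\step{III}{Passage to a local maximum in $\HH$.}
The function $F_n$ belongs to $\cL_{2,2}$. Let $\kappa_n$ be its constant $k_M$ in \eqref{class}. Take $t\in I$ and $h\in\HH$ with $0<\|h\|\leq\rho/2$, and choose $m=(2\|h\|)^{-1/2}$. By \eqref{bern},
$$\|P_mh\|_2\leq\tfrac12,\qquad\|Q_mh\|_{-2}\leq2\|h\|^2.$$
In view of \eqref{interior}, the point $z_n+P_mh$ lies in $S$. Applying \eqref{class} at this point, we get
\begin{align*}
F_n(t,z_n+h)&\leq F_n(t,z_n+P_mh)+\kappa_n\big(\|Q_mh\|_{-2}+\|Q_mh\|^2\big)\\
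&\leq F_n(t_n,z_n)+3\kappa_n\|h\|^2.
\end{align*}
Therefore (i) holds for
$$\phi_n(t,z)=\phi(t,z)+a(t)\|\Lambda_nz\|^2+3\kappa_n\|z-z_n\|^2,$$
which belongs to $\cS$.

The last term of $\phi_n$ has zero derivative at $z_n$. By \eqref{twobounds}, the sequence $\Lambda_n^2z_n$ is relatively compact in $\HH$. Its Fourier coefficients converge to those of $\Lambda^2\bar z$, so $\Lambda_n^2z_n\to\Lambda^2\bar z$ in $\HH$. Since also $\|\Lambda_nz_n\|\to\|\bar z\|_1$, we obtain (iii).
\end{proof}

\begin{theorem}[Comparison principle]\label{comparison}
Let the parameters be as in Table \ref{Table1}. Let $U,W\in\cL_{2,2}$ be a subsolution and a supersolution, respectively, in the sense of Definition \ref{visc}. If $U(T,\cdot)\leq W(T,\cdot)$, then $U\leq W$ on $[0,T]\times\HH$.
\end{theorem}

\begin{proof}
Suppose not. By continuity, $U(t_0,z_0)>W(t_0,z_0)$ at some $(t_0,z_0)\in(0,T)\times\VV$.

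\step{I}{A penalty function.}
Put $\varrho(t,z)=e^{-Rt}(1+\|z\|^2)$ and $\varrho_0=\varrho(t_0,z_0)$. The set
$$\mathcal O=\{(t,z)\in[0,T]\times\HH:\varrho(t,z)\leq\varrho_0+1\}$$
is closed and bounded, so $|U|,|W|\leq C_0$ on $\mathcal O$ for some $C_0>0$. Choose a smooth nondecreasing function $\vartheta$ that vanishes on $(-\infty,\varrho_0]$ and equals $2C_0$ on $[\varrho_0+1,\infty)$. For $\delta>0$, let
$$\Pi(t,z)=\vartheta(\varrho(t,z))+\delta e^{-K_1t}(1+\|z\|_1^2).$$
We have $(\N(z),z)\geq0$ and $1+\|z\|^2\geq2\|z\|$. Using these facts for the first term of $\Pi$, and \eqref{lyap} for the second, we find
\begin{equation}\label{Pi}
-\Pi_t+(\N(z),\Dz\Pi)-R\|\Dz\Pi\|\geq0\quad\text{on }[0,T]\times\DA.
\end{equation}

\step{II}{Doubling the variables.}
On $\mathcal O\times\mathcal O$, define
$$\Psi_\eps(t,x,\tau,y)=U(t,x)-W(\tau,y)-\frac{\|x-y\|^2+|t-\tau|^2}{2\eps}-\frac\delta t-\Pi(t,x)-\Pi(\tau,y),$$
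with values in $[-\infty,\infty)$. Fix $\delta$ so small that $m_0:=\Psi_\eps(t_0,z_0,t_0,z_0)>0$. This number does not depend on $\eps$.

Where $\Psi_\eps\geq0$, we have $t\geq\delta/(2C_0)$ and $\|x\|_1,\|y\|_1\leq C_1$, with $C_1$ independent of $\eps$. By compactness and upper semicontinuity, $\Psi_\eps$ attains its maximum $m_\eps\in[m_0,2C_0]$. We denote a maximum point by $(t,x,\tau,y)$, suppressing its dependence on $\eps$. Since $m_\eps$ is monotone in $\eps$,
\begin{equation}\label{penalty}
\frac{\|x-y\|^2+|t-\tau|^2}{4\eps}\leq m_{2\eps}-m_\eps\to0\quad\text{as }\eps\to0.
\end{equation}
Along a sequence $\eps\to0$, both $(t,x)$ and $(\tau,y)$ converge in $\R\times\HH$ to a point $(t_*,z_*)$ with $t_*>0$. At this point $U-W-2\vartheta(\varrho)\geq m_0$, so $t_*<T$ and $\varrho(t_*,z_*)<\varrho_0+1$. For small $\eps$ in the sequence, $(t,x)$ and $(\tau,y)$ are therefore interior points of $\mathcal O$ in $\R\times\HH$. Lemma \ref{inDA} gives $x,y\in\DA$.

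\step{III}{The viscosity inequalities.}
The functions $\|\cdot-y\|^2$ and $\|x-\cdot\|^2$ now belong to $\cS$. Near the maximum point, $\delta/t$ agrees with a smooth function on $\R$. We may thus apply Lemma \ref{key} to $U$ at $(t,x)$ and to $-W$ at $(\tau,y)$. Write the inequalities of Definition \ref{visc} at the resulting contact points, and pass to the limit using \eqref{Fcont}. With $q=(x-y)/\eps$, this gives
\begin{align*}
\frac\delta{t^2}-\frac{t-\tau}\eps-\Pi_t(t,x)+\F\big(x,q+\Dz\Pi(t,x)\big)&\leq0,\\
-\frac{t-\tau}\eps+\Pi_t(\tau,y)+\F\big(y,q-\Dz\Pi(\tau,y)\big)&\geq0.
\end{align*}
Since $\Gamma$ is $R$-Lipschitz, \eqref{Pi} allows us to delete $\Pi_t$ and $\Dz\Pi$ from both inequalities. Subtracting them and using \eqref{co1}, we get
\begin{align*}
\frac\delta{T^2}&\leq-\frac1\eps(\N(x)-\N(y),x-y)+\frac12\big(\|\nabla x\|^2-\|\nabla y\|^2\big)\\
&\leq-\frac{c_0}\eps\|x-y\|_1^2+K(1+C_1^2)\frac{\|x-y\|^2}\eps+C_1\|x-y\|_1\\
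&\leq\frac{C_1^2}{4c_0}\,\eps+K(1+C_1^2)\frac{\|x-y\|^2}\eps.
\end{align*}
The right side tends to zero by \eqref{penalty}, which is a contradiction.
\end{proof}

\section{Nonuniqueness and the sharp threshold}\label{S7}
Choose orthonormal fields $e_n\in\HH$, $n\geq1$, with $\Lambda e_n=\lambda_ne_n$ and $\lambda_n\geq2^n$. For example, let the second component of $e_n$ be $\sqrt2\sin(2^{n+1}\pi x_1)$, and let the other components vanish. Fix a smooth function $\chi:\R\to[0,1]$ with $\chi(s)=0$ for $|s|\leq\frac13$ and $\chi(s)=1$ for $|s|\geq\frac23$. Define
\begin{equation}\label{g}
\eta_n=n\lambda_n^{-2},\qquad g(z)=2+\sum_{n\geq1}(-1)^nn\eta_n^2\,\chi\Big(\frac{(z,e_n)}{\eta_n}\Big),\qquad G(t,z)=(T-t)g(z).
\end{equation}

\begin{lemma}\label{gprop}
The function $g$ belongs to $\mathrm C^1(\HH)$, satisfies $1\leq g\leq3$, and has the following properties.
\begin{enumerate}
\item[(i)] If $\gamma<2$, then $|g(z+h)-g(z)|\leq C_\gamma\|h\|_{-\gamma}$ for all $z,h\in\HH$.
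\item[(ii)] If $1<\theta<2$, $\|z\|_2\leq M$ and $h\in\HH$, then
$$|g(z+h)-g(z)|\leq C_{M,\theta}\big(\|h\|_{-2}+\|h\|^\theta\big).$$
\item[(iii)] If $z\in\DA$ and $n\geq6\|z\|_2$, then $g(z\pm\eta_ne_n)-g(z)=(-1)^nn\eta_n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $g$ follow from $\sum n\eta_n^2\leq\sum n^316^{-n}<1$. The gradient of the $n$th term has $\VV_\gamma$-norm at most $Cn\eta_n\lambda_n^\gamma=Cn^2\lambda_n^{\gamma-2}$. This is summable for $\gamma<2$, which proves (i) and the $\mathrm C^1$ regularity.

Let $\|z\|_2\leq M$. For $n\geq6M$ we have
$$|(z,e_n)|\leq M\lambda_n^{-2}\leq\eta_n/6.$$
The factor $\chi$ in the $n$th term then equals $0$ at $z$ and $1$ at $z\pm\eta_ne_n$, while the other terms are unchanged. This proves (iii).

For the same $n$, the $n$th term can be nonzero at $z+h$ only if $\|h\|\geq\eta_n/6$. These terms therefore contribute at most $(6\|h\|)^\theta\sum n\eta_n^{2-\theta}$ to $|g(z+h)-g(z)|$, and the series converges for $\theta<2$. The finitely many terms with $n<6M$ are Lipschitz for $\|\cdot\|_{-2}$. This proves (ii).
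\end{proof}

\begin{lemma}\label{nocontact}
Let $U_0\in\cL_{2,2}$, and let $\omega:\R\to\R$ be differentiable. At every contact point $(t,z)$ of $U_0+\omega\circ G$, we have $\omega'(G(t,z))=0$.
\end{lemma}

\begin{proof}
Let $U_0+\omega\circ G-\phi$ have a local extremum at $(t,z)\in(0,T)\times\DA$, where $\phi\in\cD$. Put $h_n=\eta_ne_n$ and
$$\delta_n^2f=f(t,z+h_n)+f(t,z-h_n)-2f(t,z).$$
We have
$$\|h_n\|_1=n/\lambda_n\to0,\qquad\|h_n\|_{-2}=\eta_n^2/n,\qquad\|h_n\|_1\|h_n\|_{-1}=\|h_n\|^2=\eta_n^2.$$
Thus $\delta_n^2U_0=O(\eta_n^2)$ by \eqref{class}. Since $\Dz\phi(t,\cdot):\VV\to\VV$ is Lipschitz near $z$,
$$\delta_n^2\phi=\int_0^1\big(\Dz\phi(t,z+sh_n)-\Dz\phi(t,z-sh_n),h_n\big)\dd s=O\big(\|h_n\|_1\|h_n\|_{-1}\big)=O(\eta_n^2).$$
Lemma \ref{gprop}(iii) now gives
$$\frac{\delta_n^2(U_0+\omega\circ G-\phi)}{n\eta_n^2}=2(-1)^n(T-t)\,\omega'(G(t,z))+o(1).$$
The left side is eventually nonpositive at a local maximum, and eventually nonnegative at a local minimum. Either case forces $\omega'(G(t,z))=0$.
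\end{proof}

\begin{theorem}[Nonuniqueness]\label{nonunique}
Let the parameters be as in Table \ref{Table1}. Let $\omega:\R\to\R$ be Lipschitz and everywhere differentiable, with $\omega(0)=0$. Then $U_\omega=\Val+\omega\circ G$ is a viscosity solution of \eqref{HJB}. Moreover:
\begin{enumerate}
\item[(i)] $U_\omega-\Val$ is bounded, and is globally Lipschitz in $t$ and in $\|\cdot\|_{-\gamma}$ for every $\gamma<2$;
\item[(ii)] $U_\omega\in\cL_{\gamma,\theta}$ for every $(\gamma,\theta)\in(0,2]\times(1,2]$ other than $(2,2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertions (i) and (ii) follow from Lemma \ref{gprop} and Theorem \ref{Vreg}. The terminal condition holds because $G(T,\cdot)=0$.

Let $U_\omega-\phi$ have a local maximum at $(t,z)\in(0,T)\times\DA$, where $\phi\in\cD$. By Theorem \ref{Vreg} and Lemma \ref{nocontact}, $\omega'(G(t,z))=0$. Since $G$ is Lipschitz on $[0,T]\times\HH$, it follows that
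$$\omega(G(t+\eps,z+h))-\omega(G(t,z))=o(\eps+\|h\|).$$
Together with \eqref{phijet}, this shows that $\Val$ satisfies \eqref{jet} with $a=\phi_t(t,z)$ and $q=\Dz\phi(t,z)$. Theorem \ref{Vvisc} gives the subsolution inequality. At a local minimum the same argument gives the opposite inequality in \eqref{jet}, and hence the supersolution inequality.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Let the parameters be as in Table \ref{Table1}, and let $R,T>0$, $\gamma>0$ and $\theta>1$. Consider viscosity solutions of \eqref{HJB} in the sense of Definition \ref{visc}.
\begin{enumerate}
\item[(i)] The value function is the unique solution in $\cL_{2,2}$.
\item[(ii)] If $\gamma,\theta\leq2$ and $(\gamma,\theta)\neq(2,2)$, then $\cL_{\gamma,\theta}$ contains the pairwise distinct solutions $\Val+\kappa G$, $\kappa\in\R$.
\item[(iii)] If $\gamma>2$ or $\theta>2$, then $\cL_{\gamma,\theta}$ contains no solution.
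\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Theorems \ref{Vreg}, \ref{Vvisc} and \ref{comparison}. Part (ii) is Theorem \ref{nonunique} with $\omega(s)=\kappa s$.

For (iii), suppose that the terminal value $\frac12\|z\|^2$ satisfies \eqref{class}, and take $h=\eta e_n$ with $0<\eta\leq1$. Choosing $z=0$ and letting $n\to\infty$ gives $\eta^2/2\leq k_1\eta^\theta$ for all such $\eta$. Hence $\theta\leq2$. Choosing $z=\lambda_n^{-2}e_n$, dividing by $\eta$ and letting $\eta\to0$ gives $\lambda_n^{-2}\leq k_1\lambda_n^{-\gamma}$ for all $n$. Hence $\gamma\leq2$.
\end{proof}

\subsection{Consequences for verification}
For $\kappa\neq0$, the solution $\Val+\kappa G$ has no contact points. One might hope to recover uniqueness by excluding such solutions. The next result shows that this is not enough.

\begin{corollary}\label{dense}
For the parameters in Table \ref{Table1}, there is a viscosity solution $U\neq\Val$ of \eqref{HJB}, with the regularity in Theorem \ref{nonunique}, such that $U-\Val$ is locally constant on a dense open subset of $(0,T)\times\HH$. Its contact points from above and its contact points from below are each dense in $(0,T)\times\HH$.
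\end{corollary}

\begin{proof}
We use Zahorski's lemma \cite{Zah}; see also \cite[Chapter II]{Bru}. It states that if $E_0\subset\R$ is an $F_\sigma$ set with density one at each of its points, then there is an approximately continuous function $f$ with $0<f\leq1$ on $E_0$ and $f=0$ elsewhere. A bounded approximately continuous function is the derivative of its primitive at every point.

Take a compact nowhere dense set $E\subset(0,T)$ of positive measure. Let $E_0\subset E$ be an $F_\sigma$ set of full measure in $E$ that consists of density points. Put $\omega(s)=\int_0^sf$ and $U=U_\omega$. Theorem \ref{nonunique} applies, and $(U-\Val)(0,0)=\omega(2T)>0$. Since $\partial_tG\leq-1$, the open set $\{G\notin E\}$ is dense. The function $\omega\circ G$ is locally constant on it.

It remains to show that $\Val$ has dense sets of contact points of both kinds. Given $(t_0,z_0)\in(0,T)\times\DA$, maximize
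$$\pm\Val(t,z)-j\big(|t-t_0|^2+\|z-z_0\|^2\big)-\|z\|_1^2$$
over a closed bounded neighbourhood of $(t_0,z_0)$ in $(0,T)\times\HH$. Maximizers exist because $\VV\subset\HH$ is compact, and they converge to $(t_0,z_0)$ as $j\to\infty$. For large $j$, Lemma \ref{key} shows that they are limits of contact points of the corresponding kind.
\end{proof}

\begin{remark}\label{feedback}
For $v\in\DA$, consider the $\mathrm C^1$ function
$$U^v(t,z)=\tfrac12\|z\|^2+(T-t)\big[(v,z)+g(z)\big].$$
By \eqref{Sincl} and Lemma \ref{nocontact}, it is a viscosity solution of \eqref{HJB}. For the initial state $0$ at a time $t<T$, the only optimal pair is $Z\equiv0$, $u\equiv0$. However, if $v\neq0$, then $\sigma(\Dz U^v(s,0))=\sigma((T-s)v)\neq0$ for all $s<T$. Thus the feedback relation of \cite[Theorem 7.3]{GM3} fails when $\Val$ is replaced by $U^v$. By Theorem \ref{main}(i), no solution other than $\Val$ can arise in $\cL_{2,2}$.
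\end{remark}

\begin{remark}
It is asserted in \cite[Remark 5.9]{GM3} that solutions in the sense of Definition \ref{visc} also satisfy the viscosity inequalities for test functions containing a term $a(t)\|z\|_1^2$. Such functions are infinite outside $\VV$, so they do not belong to $\cD$, and the assertion needs an additional hypothesis. To see this, note that $\chi(s)\leq9s^2$, so that $g(z)\leq2+9\|z\|_1^2$. With
$$\psi(t,z)=\tfrac12\|z\|^2+2(T-t)+9T\|z\|_1^2,$$
the difference $U^0-\psi$ has a global maximum at each point $(t,0)$. Yet $-\psi_t+\F(0,\Dz\psi)=2>0$ there. Lemma \ref{key} and \eqref{Fcont} give the implication for solutions in $\cL_{2,2}$ and for the functions $\psi$ of that lemma.
\end{remark}

\begin{remark}
Lemmas \ref{gprop} and \ref{nocontact} use only the spectral decomposition of $\A$. Hence the functions $\frac12\|z\|^2+\kappa G$, $\kappa\neq0$, also show nonuniqueness for the analogue of Definition \ref{visc} on a smooth bounded domain with no-slip conditions. The uniqueness statement is proved here only on the torus.
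\end{remark}

\appendix
\section{A negative norm estimate for small absorption exponents}\label{App}

\begin{lemma}\label{smallr}
Let $d=2$ and $1<r<2$, and let $h$ and $w$ be as in the proof of Proposition \ref{expansion}. Then
$$\int_t^T\|w\|^r\dd s\leq C_M\big(\|h\|_{-2}+\|h\|^2\big).$$
\end{lemma}

\begin{proof}
By Proposition \ref{H2}, $|Z|\leq C_M$ pointwise. We have
$$\mathfrak B(Z+w)-\mathfrak B(Z)=\mathcal P\,\nabla\cdot(Z\otimes w+w\otimes Z+w\otimes w).$$
Together with \eqref{tay1} and $|w|^r\leq|w|+|w|^2$, this gives
$$\|\K(Z+w)-\K(Z)\|_{-1}\leq C_M\big(\|w\|+\|w\|_{\LL^4}^2\big)\leq C_M\big(\|w\|+\|w\|_1^2\big).$$
For $0<s<T-t$, put $\varphi(s)=\|w(t+s)\|$ and $\varphi_0(s)=\|e^{-\mu s\A}h\|$. Duhamel's formula and \eqref{smoothing} yield
$$\varphi(s)\leq\varphi_0(s)+C_M\int_0^s(s-\tau)^{-1/2}\big(\varphi(\tau)+\|w(t+\tau)\|_1^2\big)\dd\tau.$$
Multiply by $e^{-\nu s}$, $\nu>0$, and take the norm in $\mathrm L^r(0,T-t)$. The kernel $s^{-1/2}$ belongs to $\mathrm L^r(0,T)$ because $r<2$. Young's convolution inequality and \eqref{wsmall} therefore give
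$$\|e^{-\nu s}\varphi\|_{\mathrm L^r}\leq\|\varphi_0\|_{\mathrm L^r}+C_M\nu^{-1/2}\|e^{-\nu s}\varphi\|_{\mathrm L^r}+C_M\|h\|^2.$$
Choosing $\nu$ large, depending on $M$, we obtain $\|\varphi\|_{\mathrm L^r}^r\leq C_M(\|\varphi_0\|_{\mathrm L^r}^r+\|h\|^{2r})$. Finally, \eqref{smoothing} and $r>1$ give
$$\|\varphi_0\|_{\mathrm L^r}^r\leq\int_0^\infty\min\big\{\|h\|,\,Cs^{-1}\|h\|_{-2}\big\}^r\dd s\leq C\|h\|^{r-1}\|h\|_{-2}.$$
Since $\|h\|\leq1$, the lemma follows.
\end{proof}

\end{document}
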